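# The Exact Guard Cost of Embedded Pilots on Time-Varying Channels: A Factor of Two and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—How many symbols of a frame must be withheld from data, whatever the waveform, to estimate a linear time-varying (LTV) channel stably from data-free observations? For $L$ delays, $K$ Doppler shifts and long frames, we show that the minimum is exactly $2LK-\max(L,K)$. For a random doubly sparse profile it is asymptotically twice the number of paths, and affine frequency division multiplexing (AFDM) attains it. When every support of size $\sigma$ must be handled, it is $(2+o(1))\sqrt{\sigma LK}$ in the compressive regime. This last optimum is reached by new pilots concentrated on algebraic curves of the time-frequency plane, while AFDM can miss it by a polynomial factor. A non-asymptotic form of the factor of two is also proved.

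## I. Introduction

An embedded pilot costs more than the samples from which the channel is estimated, because a guard must keep the data out of those samples. For a channel with $LK$ unknown gains, impulse trains withhold $K(2L-1)$ symbols [5], and tone combs withhold $L(2K-1)$ [6]. Chirp pilots [6] and AFDM [4] withhold $2LK-1$, and OTFS with a rectangular guard withholds $(2L-1)(2K-1)$ [8]. Kannu and Schniter characterized the schemes of minimal mean squared error by a pilot–data orthogonality condition and an excitation condition [6]. They showed that these schemes lose more than $LK$ dimensions when $L,K>1$ [7]. The orthogonality condition was recently extended to general basis expansions [9]. To our knowledge, the least overhead compatible with it and with stable estimation has not been determined.

Benzine, Bemani, Ksairi and Slock showed that AFDM can exploit sparsity in delay and Doppler simultaneously. They treated known profiles in [2], and unknown profiles in [1], [3] through the hierarchical restricted isometry property (HiRIP) of [10]. These works compare AFDM with single-carrier modulation, OFDM and OTFS. They leave open whether some other waveform does better. We show that asymptotically none does on their random profiles of fixed density, whereas much better waveforms exist for arbitrary sparse supports.

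### A. Contributions

I) The overhead of every waveform, for every family of supports, is bounded below in terms of algebraic curves (Theorem 1). II) This gives the exact minimum for full channels, and the optimality of AFDM, constant included, on random doubly sparse channels (Theorem 2). III) The factor of two for full channels is proved in finite frames (Theorem 3). IV) For unknown supports, matching pilots are constructed and shown to outperform every AFDM design (Theorems 4 and 5, Proposition 1).

Apart from Theorem 3, the results concern long frames: the frame length $N$ grows while $L$ and $K$ are fixed.

### B. Notations

The integers from $l$ to $m$ form the set $[\![l..m]\!]$. We write $\omega=e^{\imath2\pi/N}$, and $\mathbf P_V$ for the orthogonal projection onto $V$. The letter $C$ denotes absolute constants.

Let $R=\mathbb C[z^{\pm1},w^{\pm1}]$. For $\zeta=(z,w)$ and $\lambda=(l,q)$, put $\zeta^\lambda=z^lw^q$. The polynomials with exponents in $E\subset\mathbb Z^2$ form the space $R_E$, and $\|p\|$ is the Euclidean norm of the coefficients of $p$. The polynomial $\bar p$ is the complex conjugate of $p$ on the unit torus $\mathbb T^2$. The largest number of collinear points of $E$ is $\mathrm{col}(E)$. A product of two spaces is the span of the products of their elements.

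## II. Background: AFDM

Let $\Pi$ be the cyclic delay on $\mathbb C^N$, let $\Delta=\mathrm{diag}(\omega^n)$, and put $U_{(l,q)}=\Delta^q\Pi^l$. Then
$$U_{(l,q)}U_{(l',q')}=\omega^{-lq'}U_{(l+l',q+q')}.\tag{1}$$
For even $N$ and an integer chirp parameter $P$, the AFDM subcarriers [4] are, up to constant phases, $\psi_k(n)=N^{-1/2}e^{\imath\pi Pn^2/N}\omega^{kn}$. They form an orthonormal basis, and
$$U_{(l,q)}\psi_k=e^{\imath\pi Pl^2/N}\omega^{-kl}\,\psi_{k+q-Pl}.\tag{2}$$
Paths on a common *diagonal* $q-Pl=\text{const}$ therefore land on the same subcarrier.

## III. System model

### A. LTV channels and support models

Let $B=[\![0..L-1]\!]\times[\![0..K-1]\!]$. After prefix removal, a channel with gains $\alpha_\lambda$ acts as
$$H_p=\sum_\lambda\alpha_\lambda U_\lambda,\qquad p=\sum_\lambda\alpha_\lambda\zeta^\lambda\in R_B.$$
With $K=2Q+1$, this is the model of [1] up to a fixed frequency shift at the receiver. We use the notation $H_p$ for all $p\in R$.

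**Definition 1** (Support model). A *model* is a nonempty family $\mathcal S$ of nonempty subsets of $B$. Its union is denoted $G$, and the size of its largest member is denoted $\sigma$.

Three models are of interest:

- $\{S\}$ describes a known profile $S$.
- $\mathcal S_\sigma$ consists of all sets of $\sigma$ points.
- $\mathcal S_{s_{\rm d},s_{\rm D}}$ consists of all sets with at most $s_{\rm d}$ delays and at most $s_{\rm D}$ Doppler shifts per delay.

### B. Embedded-pilot schemes

**Definition 2** (Scheme). A *scheme* consists of a unit pilot vector $x\in\mathbb C^N$, an observation subspace $V$ and a data subspace $D$ such that
$$\mathbf P_VU_\lambda D=0\quad\text{for all }\lambda\in G.\tag{3}$$
Its *overhead* is $N-\dim D$. It is *$\kappa$-stable* if
$$\|\mathbf P_VH_px\|\ge\kappa\|p\|\quad\text{for all }S\in\mathcal S,\ p\in R_S.\tag{4}$$

The transmitter sends a multiple of $x$ plus a vector of $D$, and the receiver estimates the channel from the projection of the output onto $V$. This covers every linear modulation, including those with superimposed pilots. It also covers every fixed linear front end that removes the data, by taking $V$ to be its row space. For a given $V$, the least overhead is $\dim\sum_{\lambda\in-G}U_\lambda V$.

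Condition (4) is the lower half of the restricted isometry property (RIP) for $\mathcal S_\sigma$, and of the HiRIP for $\mathcal S_{s_{\rm d},s_{\rm D}}$. As usual, stable recovery of all $s$-sparse channels corresponds to $\sigma=2s$.

**Definition 3** (Minimal overhead). The number $r^\star(\mathcal S)$ is the least $r$ such that, for some $\kappa>0$, $\kappa$-stable schemes of overhead at most $r$ exist for infinitely many $N$.

Below $r^\star(\mathcal S)$, the noise amplification $1/\kappa$ of every design diverges as the spread factor $LK/N$ tends to zero.

## IV. A lower bound for all waveforms

Say that $f\in R$ *avoids* $\mathcal S$ if no nonzero multiple of $f$ lies in $R_S$ for any $S\in\mathcal S$. In particular, $f=0$ avoids every model. Put
$$\gamma(\mathcal S)=\min_{f\text{ avoids }\mathcal S}\ \dim R_G/(R_G\cap fR).$$

**Theorem 1** (Curve bound). *For every model,*
$$r^\star(\mathcal S)\ge\sigma+\gamma(\mathcal S)-\mathrm{col}(G).$$

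*Proof.* See Appendix B. ∎

The term $\sigma$ pays for the measurements and $\gamma$ for the guard. If $\Pi$ and $\Delta$ commuted, one could observe joint eigenvectors, which are isolated time-frequency points, and no guard would be needed. They almost commute in long frames. The proof shows that isolated points nevertheless remain impossible, so the guard must protect a whole curve $f=0$.

This step is inspired by Bernstein's inequality [12] and Gabber's involutivity theorem [13] for modules of differential operators. The final count is in the spirit of the linear Kneser theorem [14]. Both steps are proved directly.

## V. The factor of two

In the Type-2 model of [1], [2], the point $(l,q)$ is active when $I_lI_q^{(l)}=1$. Here the $I_l\sim\mathrm{Bernoulli}(p_{\rm d})$ and $I_q^{(l)}\sim\mathrm{Bernoulli}(p_{\rm D})$ are independent. In the Type-1 model, all delays share the same Doppler indicators.

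**Theorem 2** (Known profiles).

*(a) For every profile, $r^\star(\{S\})\ge2|S|-\mathrm{col}(S)$.*

*(b) For the full channel,*
$$r^\star(\{B\})=2LK-\max(L,K).$$

*(c) Fix $p_{\rm d},p_{\rm D}\in(0,1)$, and let $L,K\to\infty$ with $\log(LK)=o(\min(L,K))$. If $S$ is of Type 1 or Type 2, then with probability tending to one*
$$r^\star(\{S\})=(2+o(1))\,p_{\rm d}p_{\rm D}LK.$$
*An AFDM scheme that does not depend on $S$ attains this asymptotic value.*

*Proof.* See Appendix C. ∎

On a full channel, no waveform can thus improve on the $2LK-1$ symbols of AFDM by more than $\max(L,K)-1$.

Stability is essential here. A train of $K$ impulses at spacing $L$ shares one guard and identifies the full channel without noise, at overhead $LK+L-1$. Theorem 2 shows that sharing guards in this way, as is also contemplated in [1], must be paid for in conditioning. The next result quantifies this uniformly in $L$ and $K$.

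**Theorem 3** (Finite frames). *If $N\ge2LK$, every $\kappa$-stable scheme for the full channel has overhead at least*
$$2LK\left(1-\frac{C\log(2/\kappa)}{\log\big(N/(LK)\big)}\right)-2(L+K).$$

*Proof.* See Appendix D. ∎

## VI. Application to compressed sensing

For unknown supports, Theorem 1 suggests choosing a curve of low degree whose equation has no sparse multiple. Chirps are a poor choice, since they follow the two-term equations $zw^P=\text{const}$. We instead take a generic $f$ that is real on $\mathbb T^2$. Both the pilot and the receiver are built from an eigenvector of $H_f+H_f^{\rm H}$.

**Lemma 1** (Eigenvector pilots). *Let $a,b\ge2$ be even and let $E=[\![-\frac a2..\frac a2]\!]\times[\![-\frac b2..\frac b2]\!]$. If every $f\in R_E$ outside a proper algebraic subset avoids $\mathcal S$, then*
$$r^\star(\mathcal S)\le\max(ab,\sigma+b)+a(K-1)+b(L-1).$$

*Proof.* See Appendix E. ∎

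**Theorem 4** (Unknown supports).

*(a) For $1\le\sigma\le LK$,*
$$-2(L+K)\ \le\ r^\star(\mathcal S_\sigma)-2\sqrt{\sigma LK}\ \le\ \sigma+4(L+K).$$
*Hence $r^\star(\mathcal S_\sigma)=(2+o(1))\sqrt{\sigma LK}$ whenever $\max(L/K,K/L)\ll\sigma\ll LK$.*

*(b) For $1\le s_{\rm d}\le L$ and $1\le s_{\rm D}\le K$,*
$$\big|r^\star(\mathcal S_{s_{\rm d},s_{\rm D}})-s_{\rm d}s_{\rm D}-\min(s_{\rm d}K,s_{\rm D}L)\big|\le2(L+K).$$

*Proof.* See Appendix F. ∎

Part (b) limits the scope of [1, Theorem 1] and [3, Theorem 2]. In long frames, no waveform has the HiRIP over *all* $(s_{\rm d},s_{\rm D})$-sparse vectors at overhead $(s_{\rm d}s_{\rm D}+L+K)\,\mathrm{polylog}(LK)$ in general. For instance, $L=K$ and $s_{\rm d}=s_{\rm D}=\sqrt L$ require about $L^{3/2}$ symbols. The proof outlined in [1] concerns a reordered vector whose blocks are diagonals. It addresses random profiles and does not conflict with our bound.

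Lemma 1 gives a stability constant that is independent of $N$ but unspecified. At a logarithmic cost, the square-root law also holds with a small RIP constant, so that standard efficient decoders apply.

**Theorem 5** (RIP at square-root overhead). *Fix $\delta\in(0,1)$ and let $\sigma\le LK$ be sufficiently large. For all sufficiently large $N$ there is a scheme for $\mathcal S_\sigma$ whose map $p\mapsto\mathbf P_VH_px$ has RIP constant at most $\delta$ at order $\sigma$, and whose overhead is at most*
$$C_\delta\sqrt{\sigma LK\log(LK)}\,\log\sigma+4(L+K).$$

*Proof.* See Appendix G. ∎

**Proposition 1** (Limit of AFDM). *Restrict Definition 3 to spaces $V$ spanned by AFDM subcarriers. Allow any pilot and any integer $P$, both depending on $N$. The minimal overhead for $\mathcal S_\sigma$ is then at least $\min(\sigma L,\sigma K,LK)$.*

*Proof.* See Appendix H. ∎

For $L=K=\sigma$, AFDM therefore needs at least $L^2$ symbols, whereas the optimum is $(2+o(1))L^{3/2}$.

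## VII. Numerical results

Table I evaluates the long-frame formulas and involves no simulation. Its first row uses the grid of [1]. The upper bounds in the other two rows come from Lemma 1 with $a=b=10$ and $a=b=32$.

**Table I. Pilot and guard overhead**

| $L\times K$ | Model | Best waveform | AFDM |
|---|---|---|---|
| $30\times15$ | full | 870 | 899 |
| $100\times100$ | $\mathcal S_{100}$ | 1,600 to 2,090 | at least 10,000 |
| $1000\times1000$ | $\mathcal S_{1000}$ | 59,246 to 64,968 | at least 1,000,000 |

## VIII. Conclusions

Stable data-free estimation costs asymptotically two symbols per path on full and on random doubly sparse channels, and AFDM meets this limit. Guarantees over all sparse supports obey a square-root law and call for pilots other than linear chirps.

The additive gap of $\sigma$ in Theorem 4(a) remains open. Outside Theorem 3, our arguments give no explicit frame length from which the bounds apply. Off-grid channels and data-aided receivers are not covered.

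## Appendix A: Tools

*Limit measures.* For bounded $p,p'$ with fixed supports, (1) shows that $H_pH_{p'}$ and $H_p^{\rm H}$ have the form $H_{p''}$, with $p''$ within $O(1/N)$ of $pp'$ and $\bar p$ respectively. By the Herglotz–Bochner theorem, any sequence of unit vectors $v_N\in\mathbb C^N$ therefore has a subsequence along which
$$\langle H_pv_N,v_N\rangle\to\int p\,d\mu\quad\text{for all }p\in R,$$
where $\mu$ is a probability measure on $\mathbb T^2$. This is the standard semiclassical measure [15].

*Relations.* Let $f\ne0$ be supported in a box of $(a+1)\times(b+1)$ points, and suppose $H_fv=0$. For any box $E$ of $L'\times K'$ points,
$$\dim\{H_pv:p\in R_E\}\le L'K'-(L'-a)_+(K'-b)_+.\tag{5}$$
Indeed, each translate of the small box inside $E$ gives a relation $U_\lambda H_fv=0$. These relations have distinct leading monomials.

*Gaussian pulses.* For $1\le\beta\le N$ and a Schwartz function $\psi$, define
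$$(\mathcal Z\psi)(n)=\beta^{-1/2}\sum_{k\in\mathbb Z}\psi\big((n+kN)/\beta\big).$$
Direct summation gives $\|\mathcal Z\psi\|\le C\sup_t(1+t^2)|\psi(t)|$ and
$$U_{(l,q)}\mathcal Z\psi=\mathcal Z\big[e^{\imath2\pi q\beta t/N}\psi(t-l/\beta)\big].\tag{6}$$
Let $\varphi(t)=e^{-\pi t^2}$ and $g=\mathcal Z\varphi$, so that $C^{-1}\le\|g\|\le C$. Except in Appendix D we take $\beta=\sqrt N$. Then $\|U_\lambda g-g\|\to0$ for fixed $\lambda$.

For $u\in\mathbb Z_N^2$, put $g_u=U_ug$ and $\zeta_u=(\omega^{-u_2},\omega^{u_1})$. Equation (1) and the orthogonality of characters give
$$U_\lambda U_u=\zeta_u^\lambda U_uU_\lambda,\qquad\sum_u(U_uh)(U_uh)^{\rm H}=N\|h\|^2\mathbf I.\tag{7}$$
In particular, $\|\sum_uc_uU_uh\|\le\sqrt N\|h\|\|c\|$. Expanding a unit vector $x$ in the $g_u$ and using this bound with $h=U_\lambda g-g$ yields
$$U_\lambda x=\frac1{N\|g\|^2}\sum_u\zeta_u^\lambda\langle x,g_u\rangle g_u+O(\|U_\lambda g-g\|).\tag{8}$$

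## Appendix B: Proof of Theorem 1

Take $\kappa$-stable schemes $(x_N,V_N,D_N)$ of overhead at most $r$, with $N\to\infty$.

*Step 1: the limit module.* We have $\sigma\le\dim V_N\le r$. Along a subsequence, $\dim V_N=m$ is constant. Choose orthonormal bases $v_{N,1},\dots,v_{N,m}$ and define
$$\Phi_N(\mathbf p)=\sum_iH_{p_i}v_{N,i},\qquad\mathbf p\in R^m.$$
Let $A=R_{-G}$. By (3), the kernel $\mathcal K_N$ of $\Phi_N$ on $A^m$ has codimension at most $r$. Along a further subsequence, it converges in a Grassmannian to a space $\mathcal K$.

Let $\mathcal M=R^m/R\mathcal K$, and let $W$ be the image of $\mathbb C^m$ in $\mathcal M$. We have $\Phi_N(\mathbf p)\to0$ for every $\mathbf p\in R\mathcal K$, while $\Phi_N$ is isometric on $\mathbb C^m$. Hence
$$\dim W=m\ge\sigma,\qquad\dim AW\le r.\tag{9}$$
Let $\Gamma$ be the union of the positive-dimensional irreducible components $\Gamma_1,\Gamma_2,\dots$ of the support of $\mathcal M$ in $(\mathbb C^*)^2$.

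*Step 2: the observed points.* Let $\Omega\subset\mathbb T^2$ consist of all subsequential limits of points $\zeta_{u_N}$ with $\|\mathbf P_{V_N}g_{u_N}\|\ge N^{-2}$. It is nonempty by (7).

Suppose that $p$ vanishes on $\Omega$, and expand $\mathbf P_{V_N}H_px_N$ by (8). The terms with $\|\mathbf P_{V_N}g_u\|<N^{-2}$ contribute $O(1/N)$. The other terms contribute at most the maximum of $|p(\zeta_u)|$ over their indexes, which tends to zero by compactness. By (4), no nonzero $p\in R_S$ with $S\in\mathcal S$ vanishes on $\Omega$.

*Step 3: $\Omega\subset\Gamma$.* Let $\zeta_{u_N}\to\zeta_0$ as in Step 2. By (7), replacing $v_{N,i}$ with $U_{u_N}^{\rm H}v_{N,i}$ rescales the variables and multiplies the support of $\mathcal M$ by $\zeta_0^{-1}$. We may thus assume $u_N=0$ and $\zeta_0=(1,1)$. Let $\mathfrak m=(z-1,w-1)$.

Fix $d\ge0$. For a polynomial $c(t)=\sum_{j\le d}c_jt^j$, define
$$\Lambda_{N,c}(\mathbf p)=\langle\Phi_N(\mathbf p),\mathcal Z(c\varphi)\rangle.$$
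Constants in this step may depend on anything except $N$ and $c$.

Through (6), the operators $\Pi^{\pm1}$, $\Delta^{\pm1}$, $\sqrt N(\Pi^{\pm1}-1)$ and $\sqrt N(\Delta^{\pm1}-1)$ act on Schwartz space with bounds uniform in $N$. Therefore
$$\Lambda_{N,c}(\mathbf p)=O(N^{-k/2}\|c\|)\quad\text{for each fixed }\mathbf p\in\mathfrak m^kR^m.\tag{10}$$

We next bound $\Lambda_{N,c}$ from below. Since $(\partial_t+2\pi t)(c\varphi)=c'\varphi$, Taylor's formula shows that the operator
$$\frac1{j!}\sum_{i=0}^{d-j}\frac{(-t)^i}{i!}(\partial_t+2\pi t)^{i+j}$$
maps $c\varphi$ to $c_j\varphi$. It has degree at most $2d$ in $t$ and $\partial_t$.

Let $T_6$ be the Taylor polynomial of degree six of the logarithm at $1$. On Schwartz space,
$$\sqrt N\,T_6(\Delta)=\imath2\pi t+O(N^{-3}),\qquad\sqrt N\,T_6(\Pi^{-1})=\partial_t+O(N^{-3}).$$
Substituting these approximations gives polynomials $p_{N,j}$, supported in a fixed finite set, such that
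$$\|p_{N,j}\|=O(N^d),\qquad H_{p_{N,j}}^{\rm H}\mathcal Z(c\varphi)=c_jg+O(N^{-3}\|c\|).$$

Set $k=2d+5$. Let $E$ be a box containing these supports and also $\nu$ and $\nu-G$ for all $\nu\in[\![0..k]\!]^2$. Put $F=R_E^m$. Some $i$ satisfies $|\langle v_{N,i},g\rangle|\ge N^{-2}/\sqrt m$. Test $\Lambda_{N,c}$ on $p_{N,j}$ placed in coordinate $i$, with $|c_j|$ maximal. For large $N$ this gives
$$\|c\|=O(N^{d+2})\,\big\|\Lambda_{N,c}|_F\big\|.\tag{11}$$

The functionals $\Lambda_{N,c}|_F$ thus form a space of dimension $d+1$. Let $\mathcal E$ be a subsequential limit of these spaces. By (10) and (11), $\mathcal E$ annihilates $F\cap\mathfrak m^kR^m$.

It also annihilates $\zeta^\nu\mathcal K$ for $\nu\in[\![0..k]\!]^2$. Indeed, if $\mathbf k_N\in\mathcal K_N$ tends to $\mathbf k$, then the relation $U_\nu\Phi_N(\mathbf k_N)=0$ provides exact elements of $F\cap\ker\Phi_N$ that tend to $\zeta^\nu\mathbf k$.

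These monomials $\zeta^\nu$ span $R/\mathfrak m^k$. Hence $\mathcal E$ embeds in the dual of $\mathcal M/\mathfrak m^k\mathcal M$, which therefore has dimension greater than $d$. Since $d$ is arbitrary, the localization $\mathcal M_{\mathfrak m}$ has infinite length. This means that $\zeta_0\in\Gamma$.

*Step 4: counting dimensions.* The set $\Gamma$ is a curve or all of $(\mathbb C^*)^2$, so its ideal is $fR$ for some $f$, possibly zero. By Steps 2 and 3, $\bar f$ avoids $\mathcal S$. The restriction $A'=A|_\Gamma$ consequently satisfies
$$\gamma(\mathcal S)\le\dim A'\le|G|.$$

Let $\mathbb F_j$ be the function field of $\Gamma_j$, and choose on it a valuation with residue field $\mathbb C$. For a curve, take a place where $z$ or $w$ has a pole. For $(\mathbb C^*)^2$, take the lexicographic monomial valuation. The dimension of a subspace equals the number of values taken by its nonzero elements. Counting sums of values gives, for nonzero finite-dimensional subspaces,
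$$\dim X_1X_2\ge\dim X_1+\dim X_2-1.\tag{12}$$
Monomials of equal value have collinear exponents. Hence $a_j:=\dim A|_{\Gamma_j}\ge1/\epsilon$, where $\epsilon=\mathrm{col}(G)/|G|$.

By Nakayama's lemma there is a nonzero $R$-linear map $\phi_j:\mathcal M\to\mathbb F_j$. Since $W$ generates $\mathcal M$, we have $\phi_j(W)\ne0$. Put $\phi=(\phi_j)_j$ and $W'=\phi(W)$.

For a subspace $X\subset\prod_j\mathbb F_j$, let $X_{(j)}$ consist of the $j$-th coordinates of those elements whose earlier coordinates vanish. Then $\dim X=\sum_j\dim X_{(j)}$. There are two cases.

- If $W'_{(j)}\ne0$, then $(A'W')_{(j)}$ contains $A|_{\Gamma_j}W'_{(j)}$. By (12), its dimension is at least $\dim W'_{(j)}+a_j-1$.
- If $W'_{(j)}=0$, then $(A'W')_{(j)}$ contains $A'_{(j)}\phi_j(W)$. Its dimension is at least $\dim A'_{(j)}$.

Since $a_j-1\ge(1-\epsilon)a_j\ge(1-\epsilon)\dim A'_{(j)}$, summing over $j$ gives
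$$\dim\phi(AW)\ge\dim W'+(1-\epsilon)\dim A'\ge\dim W'+\gamma(\mathcal S)-\mathrm{col}(G).$$
Finally, $AW\cap\ker\phi$ contains a monomial multiple of $W\cap\ker\phi$, of dimension $m-\dim W'$. Adding the two contributions and using (9) proves the theorem. ∎

## Appendix C: Proof of Theorem 2

(a) If $f$ avoids $\{S\}$, then $R_S\cap fR=0$. Thus $\gamma=\sigma=|S|$, and Theorem 1 applies.

(b) The lower bound follows from (a), since $\mathrm{col}(B)=\max(L,K)$. The upper bound is classical [5], [6]. Place equal impulses at $n_j=\lfloor jN/K\rfloor$ for $0\le j<K$, and observe the samples $n_j+[\![0..L-1]\!]$. For each delay, the measurement matrix tends to the unitary Fourier matrix of order $K$. The overhead is $K(2L-1)$. Exchanging time and frequency gives $L(2K-1)$.

(c) The ratio $|S|/(p_{\rm d}p_{\rm D}LK)$ tends to one in probability, so (a) gives the lower bound.

For the upper bound we use the diagonal structure exploited in [2]. Choose an integer $n$ with $\log(LK)\ll n\ll\min(L,K)$, and put $P=\lceil K/n\rceil$. Each diagonal has at most $n$ points, with consecutive delays and distinct Doppler shifts. Its points are therefore active independently in both models.

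By Hoeffding's inequality and a union bound, with probability at least $1-1/(LK)$ no diagonal has more than
$$N_{\rm p}=\big\lceil p_{\rm d}p_{\rm D}n+\sqrt{n\log(LK)}\,\big\rceil$$
active points. Eventually $N_{\rm p}\le n$.

Place equal pilots on the subcarriers $\lfloor jN/n\rfloor$ for $0\le j<N_{\rm p}$. For each one, observe the window of
$$N_{\rm w}=(L-1)P+K=(1+o(1))LK/n$$
subcarriers that contains its echoes. By (2), as $N\to\infty$ the matrix for the active gains of a diagonal tends to $N_{\rm p}^{-1/2}(e^{-\imath2\pi jl/n})_{j,l}$. This is a Vandermonde matrix with at most $N_{\rm p}$ distinct nodes, so the scheme is stable. Its overhead is $N_{\rm p}(2N_{\rm w}-1)=(2+o(1))p_{\rm d}p_{\rm D}LK$. ∎

## Appendix D: Proof of Theorem 3

All constants in this appendix are absolute. Put
$$s=LK,\qquad\rho=\sqrt{s/N},\qquad\tau=\rho^{1/20},\qquad\eta=\frac{\log(2/\kappa)}{\log(1/\tau)}.$$
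We may assume that $\eta$ is below a small constant, since otherwise the claimed bound is negative. As $\kappa\le1$, it follows that $\tau$ is small and $\tau/\kappa\le\sqrt\tau\le C\eta$.

Let $l_0=\lceil\tau L\rceil$, $q_0=\lceil\tau K\rceil$ and $B'=[\![0..L-l_0-1]\!]\times[\![0..K-q_0-1]\!]$. Then $s'=|B'|\ge(1-2\tau)s-L-K$. It suffices to prove that the overhead $r$ satisfies $r\ge2s'-C\eta s$. Since $r\ge\dim V\ge s$, we may assume $s'\ge s/2$ and $\dim V\le2s$.

Let $\Theta h$ be the function $\lambda\mapsto\mathbf P_VU_\lambda h$ on $B$. Functions on $B$ carry the root-mean-square norm. By (3), $r\ge\operatorname{rank}\Theta$. We find two vectors in the range of $\Theta$ for each of nearly $s'$ points, and show that nearly all of them are independent.

*Step 1: two vectors per point.* Take $\beta=\sqrt{NL/K}$ and $g^{(j)}=\mathcal Z(t^j\varphi)$. On $B$, define the functions
$$X=l/L,\qquad Y=q/K,\qquad\theta=2\pi(X+\imath Y),\qquad e_u(\lambda)=\zeta_u^\lambda.$$
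By (6), $U_\lambda g^{(j)}=\mathcal Z[(t-\rho X)^je^{\rho\theta t-\pi\rho^2X^2}\varphi]$. Hence, for $j=0,1,2$,
$$U_\lambda g^{(j)}=g^{(j)}+\rho\big(\theta g^{(j+1)}-jXg^{(j-1)}\big)+\rho^2h_\lambda^{(j)},\qquad\|h_\lambda^{(j)}\|\le C.$$
Put
$$n_u^2=\sum_{j\le3}\|\mathbf P_VU_ug^{(j)}\|^2+\frac1s\sum_{j\le2}\sum_{\lambda\in B}\|\mathbf P_VU_uh^{(j)}_\lambda\|^2.$$
By (7), $\sum_un_u^2\le CNs$. Call $u$ *good* if $\|\mathbf P_Vg_u\|>\tau n_u$.

Fix a good $u$ and let $\xi_u=\mathbf P_Vg_u/\|\mathbf P_Vg_u\|$. Write
$$\mathbf P_VU_ug^{(j)}/\|\mathbf P_Vg_u\|=c_j\xi_u+y_j,\qquad y_j\perp\xi_u,$$
so that $|c_j|,\|y_j\|\le1/\tau$. By (7), the range of $\Theta$ contains $e_uF_0$, $e_uF_1$ and $e_uF_2$, where
$$\begin{aligned}F_0&=\xi_u+\rho\theta(c_1\xi_u+y_1)+O(\rho^2/\tau),\\F_1&=c_1\xi_u+y_1+\rho\theta(c_2\xi_u+y_2)-\rho X\xi_u+O(\rho^2/\tau),\\F_2&=c_2\xi_u+y_2+O(\rho/\tau).\end{aligned}$$
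If $\|y_j\|\ge\sqrt\rho$ for some $j\in\{1,2\}$, then
$$(F_j-c_jF_0)/\|y_j\|=y_j/\|y_j\|+O(\tau^8).$$
Otherwise,
$$(F_1-c_1F_0)/\rho=y_1/\rho+\big((c_2-c_1^2)\theta-X\big)\xi_u+O(\tau^8).$$
The last bracket has the form $d_1X+d_2Y$ with $d_1+\imath d_2=-1$, so $|d_1|+|d_2|\ge1$. In both cases, after normalization, the range of $\Theta$ contains vectors within $O(\tau^8)$ of
$$e_u\xi_u\qquad\text{and}\qquad e_u\big(\chi_u+(d_{u1}X+d_{u2}Y)\xi_u\big),\tag{13}$$
where $\chi_u\perp\xi_u$ and $\|\chi_u\|+|d_{u1}|+|d_{u2}|=1$.

*Step 2: choosing the points.* The matrix with columns $\mathbf P_VU_\lambda x$, $\lambda\in B'$, has $s'$ singular values at least $\kappa$. Let $\hat e_u=e_u|_{B'}/\sqrt{s'}$, a Euclidean unit vector. By (7), (8) and Cauchy–Schwarz, this matrix equals
$$\mathbf M_0=\sum_{u\text{ good}}m_u\xi_u\hat e_u^{\rm T},\qquad\sum_u|m_u|\le Cs,$$
plus an error of nuclear norm at most $C\tau s$. The points that are not good contribute $C\tau s$ to this error, and the remainder in (8) contributes $C\rho s$.

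The error has at most $C\tau s/\kappa$ singular values above $\kappa/2$. Hence $\mathbf M_0$ has $n\ge s'-C\eta s$ singular values at least $\kappa/2$.

For a set $J$ of good points, let
$$\mathrm{vol}(J)=\Big\|\bigwedge_{u\in J}\xi_u\Big\|\,\Big\|\bigwedge_{u\in J}\hat e_u\Big\|\le1.$$
Expanding the $n$-th exterior power of $\mathbf M_0$ gives
$$(\kappa/2)^n\le\prod_u(1+|m_u|)\max_{|J|=n}\mathrm{vol}(J).$$
Some set of size $n$ therefore has volume at least $\tau^{C\eta s}$.

Now choose $J$, of any size, to maximize $\tau^{-|J|}\mathrm{vol}(J)$. Then $s\ge|J|\ge s'-C\eta s$. Comparing $J$ with $J\setminus\{u\}$ shows that each $\xi_u$ is at distance at least $\tau$ from the span of the others, and likewise for each $\hat e_u$.

Consequently there are functionals $v_u$ on $V$ and $\ell_u$ on scalar functions, of norm $O(1/\tau)$, such that
$$v_u(\xi_{u'})=\ell_u(e_{u'})=\delta_{uu'}\qquad(u,u'\in J).$$
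Moreover, $\ell_u$ reads only the values on $B'$.

*Step 3: a left inverse.* Define
$$\ell_{u1}(F)=\frac L{l_0}\,\ell_u\Big(\overline{e_u(l_0,0)}\,F(\cdot+(l_0,0))-F\Big).$$
This functional has norm $O(\tau^{-2})$. It annihilates $Ye_u$ and every $e_{u'}$ with $u'\in J$, and it maps $Xe_u$ to $1$. Define $\ell_{u2}$ in the same way from the shift $(0,q_0)$, with the roles of $X$ and $Y$ exchanged.

Let $\Psi$ be a combination of the vectors (13), with coefficients $a_u$ and $b_u$. We recover these coefficients in three stages.

1. The matrix $\mathbf A_1$ with rows $\ell_{uj}\otimes v_u$, each of norm $O(\tau^{-3})$, maps $\Psi$ to $(b_ud_{uj})_{u,j}$.
2. Let $\mathbf T$ have columns $Xe_u\xi_u$ and $Ye_u\xi_u$, each of norm at most one. Then $(\mathbf I-\mathbf T\mathbf A_1)\Psi=\sum_ue_u(a_u\xi_u+b_u\chi_u)$.
3. Apply $\ell_u$ and take the components along $\xi_u$ and $\chi_u$. This defines a matrix $\mathbf A_2$, with rows of norm $O(1/\tau)$, that returns $a_u$ and $b_u\|\chi_u\|$.

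Since $\|\chi_u\|+|d_{u1}|+|d_{u2}|=1$, the matrix with columns (13) has a left inverse
$$\mathbf L=\mathbf Q\begin{bmatrix}\mathbf A_1\\\mathbf A_2(\mathbf I-\mathbf T\mathbf A_1)\end{bmatrix},\qquad\|\mathbf Q\|\le\sqrt3.$$
Let $\mathbf E$ collect the approximation errors in (13). Its columns have norm $O(\tau^8)$, and $\operatorname{rank}\Theta\ge\operatorname{rank}(\mathbf I+\mathbf L\mathbf E)$.

A matrix with at most $2s$ rows, or at most $2s$ columns, each of norm at most $c$, has at most $\tau s$ singular values above $c\sqrt{2/\tau}$. Remove these singular values from $\mathbf A_1$, $\mathbf A_2$, $\mathbf T$ and $\mathbf E$. This changes $\mathbf L\mathbf E$ by a matrix of rank $O(\tau s)$ and leaves a matrix of norm $O(\tau^2)<1$. Hence
$$r\ge2|J|-C\tau s\ge2s'-C\eta s.\qquad∎$$

## Appendix E: Proof of Lemma 1

*The curve.* The elements of $R_E$ that are real on $\mathbb T^2$ form a real form of $R_E$. Almost all of them therefore avoid $\mathcal S$, are irreducible, and have no zero coefficient. By Sard's theorem applied to the constant term, almost all also have $0$ as a regular value on $\mathbb T^2$. Fix such an $f$ in the nonempty open set of those taking both signs. Let $\Gamma$ be its complex zero set.

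*The observation space.* By (7), $\|H_fg_u-f(\zeta_u)g_u\|\to0$ uniformly in $u$. Since $f$ has a zero on $\mathbb T^2$, the Hermitian matrix $\frac12(H_f+H_f^{\rm H})$ has an eigenvalue tending to zero. Let $v_N$ be a corresponding unit eigenvector. Subtracting the eigenvalue gives a Hermitian matrix $H_{f_N}$ with
$$H_{f_N}v_N=0,\qquad f_N\in R_E,\qquad f_N\to f.$$
Let $a'=\max(a,\lceil\sigma/b\rceil)$, let $E'$ be a box of $a'\times b$ points, and set
$$V=\{H_pv_N:p\in R_{E'}\}.$$
Applying (5) to $E'-B$ bounds the overhead by $a'b+a(K-1)+b(L-1)$. Since $\sigma\le a'b\le\max(ab,\sigma+b)$, it remains to find a stable pilot.

*The limit measure has infinite support.* Pass to a subsequence with limit measure $\mu$. Then $\int|f|^2d\mu=0$, so $\mu$ is carried by $\Gamma$. As in the usual invariance argument [15], $N\langle[H_{f_N},H_p]v_N,v_N\rangle=0$ for every $p$. By (1), the limit of this identity is
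$$\int\big((w\partial_wf)(z\partial_zp)-(z\partial_zf)(w\partial_wp)\big)\,d\mu=0.$$
If the support of $\mu$ were finite, we could prescribe the gradient of $p$ on it. Since the gradient of $f$ does not vanish there, the integrand could be made $1$ at one atom and $0$ at the others, a contradiction. The support is thus infinite, and hence Zariski dense in the irreducible curve $\Gamma$.

*The pilot.* For $S\in\mathcal S$ and $h\in R$, put
$$\mathbf M_S(h)=\Big(\int\zeta^{\lambda-\lambda'}h\,d\mu\Big)_{\lambda'\in E',\,\lambda\in S}.$$
The range of the linear map $h\mapsto\mathbf M_S(h)$ contains the rank-one matrix $(\zeta^{\lambda-\lambda'})$ for every $\zeta\in\operatorname{supp}\mu$. Indeed, a linear form annihilating this range gives a polynomial orthogonal to $R$ in $L^2(\mu)$. That polynomial vanishes on the support.

Neither $R_S$ nor $R_{E'}$ contains a nonzero multiple of $f$. For $R_{E'}$, this is because its exponents of $w$ span only $b-1$. Both spaces therefore restrict injectively to $\Gamma$, and $|E'|\ge|S|$.

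It follows that both evaluation matrices have rank $|S|$ on a nonempty Zariski-open subset of $\Gamma^{|S|}$. This subset contains a tuple of points of $\operatorname{supp}\mu$. The sum of the corresponding rank-one matrices has rank $|S|$.

Thus $\mathbf M_S(h)$ has full column rank for some $h$. A generic linear combination of these finitely many polynomials works for all $S\in\mathcal S$ at once. Fix it, and take $x=H_hv_N/\|H_hv_N\|$. The norms $\|H_hv_N\|$ are bounded, the unit vectors $U_{\lambda'}v_N$ lie in $V$, and
$$\big(\langle U_\lambda H_hv_N,U_{\lambda'}v_N\rangle\big)_{\lambda',\lambda}\to\mathbf M_S(h).$$
This proves (4) with a constant independent of $N$. ∎

## Appendix F: Proof of Theorem 4

*Lower bounds.* Let $f\ne0$ avoid the model. Let $a$ and $b$ be the differences between its extreme exponents of $z$ and of $w$. These differences add under multiplication, so
$$\dim R_B/(R_B\cap fR)=LK-(L-a)_+(K-b)_+.\tag{14}$$
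For $f=0$ the dimension is $LK$.

Consider $\mathcal S_\sigma$. If $a<L$ and $b<K$, then a monomial multiple of $f$ lies in $R_B$, so $(a+1)(b+1)>\sigma$. The inequality of arithmetic and geometric means gives
$$(L-a-1)(K-b-1)\le\big(\sqrt{LK}-\sqrt\sigma\big)^2.$$
Hence (14) is at least $2\sqrt{\sigma LK}-\sigma-L-K$. The same bound holds when the dimension is $LK$.

For $\mathcal S_{s_{\rm d},s_{\rm D}}$, avoidance forces $a\ge s_{\rm d}$ or $b\ge s_{\rm D}$. Hence (14) is at least $\min(s_{\rm d}K,s_{\rm D}L)$. Theorem 1 now gives both lower bounds.

*Generic avoidance.* Let $E$ and $S$ be finite sets of exponents. Up to scalars, a nonzero $p\in R_S$ has finitely many divisors in $R_E$. The elements of $R_E$ that divide some such $p$ therefore form a constructible set of dimension at most $|S|$. If $|E|>|S|$, a generic element of $R_E$ divides none. The same holds in one variable.

*Upper bound in (a).* Let $a$ and $b$ be the least even integers that are at least $\sqrt{\sigma L/K}$ and $\sqrt{\sigma K/L}$ respectively. Then $(a+1)(b+1)>\sigma$, so Lemma 1 applies. The claim follows from
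$$\max(ab,\sigma+b)\le\sigma+2(L+K)+4,$$
$$a(K-1)+b(L-1)\le2\sqrt{\sigma LK}+2(L+K)-4.$$

*Upper bound in (b).* Here $\sigma=s_{\rm d}s_{\rm D}$. First take $b=2$, and let $a$ be the least even integer at least $s_{\rm d}$. Suppose that $fh\in R_B$ is nonzero and has at most $s_{\rm d}$ delays. Divide $h$ by the largest possible power of $w-1$ and set $w=1$. This gives a nonzero multiple of $f(z,1)$ with at most $s_{\rm d}$ terms, which is impossible for generic $f$. Lemma 1 yields $r^\star\le\sigma+s_{\rm d}K+K+2L$.

Next take $a=2$, and let $b$ be the least even integer at least $s_{\rm D}$. The coefficient of the lowest power of $z$ in $fh$ is a nonzero multiple of the corresponding coefficient of $f$. For generic $f$ it has more than $s_{\rm D}$ terms. Lemma 1 yields $r^\star\le\sigma+s_{\rm D}L+L+2K$. ∎

## Appendix G: Proof of Theorem 5

We use the following result [11, Theorem 3.7]. Fix a sufficiently small $\varepsilon>0$, let $n$ and $\sigma$ be sufficiently large, and take an $n\times n$ unitary matrix with entries $O(n^{-1/2})$. For some $m=O_\varepsilon(\sigma\log^2\sigma\log n)$, a sample of $m$ independent uniform rows, scaled by $\sqrt{n/m}$, has RIP constant at most $\varepsilon$ at order $\sigma$ with positive probability.

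Applied to the two-dimensional Fourier matrix, this gives points $\zeta_1,\dots,\zeta_m\in\mathbb T^2$ such that
$$\Big|\frac1m\sum_j|p(\zeta_j)|^2-\|p\|^2\Big|\le\frac\delta2\|p\|^2\tag{15}$$
for all $\sigma$-sparse $p\in R_B$, with room to spare.

Put $a=\lceil\sqrt{mL/K}\rceil$ and $b=\lceil\sqrt{mK/L}\rceil$, so that $ab\ge m$. After a small generic perturbation of the points that preserves (15), there are polynomials $\ell_j$ supported in $[\![0..a-1]\!]\times[\![0..b-1]\!]$ with $\ell_j(\zeta_i)=\delta_{ij}$. The trigonometric polynomial
$$h=\Big|1-\sum_j\ell_j\Big|^2+\sum_j|\ell_j|^2\|\zeta-\zeta_j\|^2$$
is nonnegative and vanishes exactly at the $\zeta_j$. It is supported in $[\![-a..a]\!]\times[\![-b..b]\!]$.

Choose $u_j$ with $\zeta_{u_j}\to\zeta_j$, and normalize $\sum_jg_{u_j}$ to a unit vector $y_N$. The pulses are approximate joint eigenvectors of the unitaries $\Pi$ and $\Delta$, with distinct limiting eigenvalue pairs. They are therefore asymptotically orthogonal, and $y_N$ has limit measure $\mu_0=\frac1m\sum_j\delta_{\zeta_j}$.

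Let $x_N$ minimize $\operatorname{Re}\langle H_hx,x\rangle$ over the unit vectors satisfying
$$\operatorname{Re}\langle H_{\ell_j}x,x\rangle=\operatorname{Re}\langle H_{\ell_j}y_N,y_N\rangle\qquad(j<m).$$
Every limit measure of $x_N$ integrates $h$ to zero, and so is carried by the $\zeta_j$. The constraints force it to be $\mu_0$.

Take $V=\{H_px_N:p\in R_B\}$. Then
$$\|\mathbf P_VH_px_N\|^2\to\frac1m\sum_j|p(\zeta_j)|^2$$
uniformly on the unit ball of $R_B$. By (15), the RIP holds for large $N$.

At the minimizer, the gradients of the objective and of the constraints are linearly dependent. Hence a nontrivial real combination of the Hermitian parts of $H_h$, $\mathbf I$ and $H_{\ell_j}$, $j<m$, annihilates $x_N$. Their polynomials tend to $h$, $1$ and $\operatorname{Re}\ell_j$. These limits are linearly independent, as evaluation at the $\zeta_j$ shows.

For large $N$ we thus have $H_{f_N}x_N=0$, with $f_N\ne0$ supported in $[\![-a..a]\!]\times[\![-b..b]\!]$. Applying (5) to $B-B$ bounds the overhead by
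$$4aK+4bL\le8\sqrt{mLK}+4(L+K).\qquad∎$$

## Appendix H: Proof of Proposition 1

Take $\kappa$-stable schemes of overhead at most $r$, with $V$ spanned by $\psi_k$ for $k\in\mathcal P$. Put $d(l,q)=q-Pl\bmod N$. By (2),
$$r\ge|\mathcal P-d(B)|\ge|\mathcal P|.$$
If $d$ is injective on $B$ for some $N$, then $r\ge LK$. Assume otherwise.

The kernel of $d$ is a lattice of determinant $N$. For $N>2LK$, its points in $B-B$ are therefore multiples of a single kernel vector $\nu\in B-B$. Along a subsequence, $\nu$ is fixed. Let $t\le\max(L,K)$ be the length of the longest progression of step $\nu$ in $B$, and let $\lambda_0$ be its first point. Then $|d(B)|\ge LK/t$.

By (2), $\psi_k$ is an eigenvector of $U_\nu$. Its eigenvalue is $\omega^{-k\nu_1}$ times a phase independent of $k$. Along a subsequence, the eigenvalues for $k\in\mathcal P$ converge. Let $e$ be the number of distinct limits, and let $\chi$ be the monic polynomial of degree $e$ with these roots. Then $\|\mathbf P_V\chi(U_\nu)\|\to0$.

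If $e<\min(\sigma,t)$, then $\chi(U_\nu)U_{\lambda_0}$ is a channel with at most $\sigma$ paths in $B$ and gain norm at least one. This contradicts (4). Hence $e\ge\min(\sigma,t)$.

Finally, $\nu_1d(l,q)\equiv\nu_1q-\nu_2l\pmod N$, and the right side is bounded on $B$. If $k-d(B)$ meets $k'-d(B)$, the two eigenvalues therefore differ by $O(1/N)$. Distinct limits thus give disjoint translates for large $N$, and
$$r\ge e\,|d(B)|\ge\min(\sigma,t)\,\frac{LK}t\ge\min(\sigma L,\sigma K,LK).\qquad∎$$

## References

[1] W. Benzine, A. Bemani, N. Ksairi, and D. Slock, "Affine frequency division multiplexing for compressed sensing of time-varying channels," arXiv:2407.02953, 2024.

[2] W. Benzine, A. Bemani, N. Ksairi, and D. Slock, "Affine frequency division multiplexing for communications on sparse time-varying channels," arXiv:2306.07765, 2023.

[3] W. Benzine, A. Bemani, N. Ksairi, and D. Slock, "Models, methods and waveforms for estimation and prediction of doubly sparse time-varying channels," arXiv:2504.13762, 2025.

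[4] A. Bemani, N. Ksairi, and M. Kountouris, "Affine frequency division multiplexing for next generation wireless communications," *IEEE Trans. Wireless Commun.*, vol. 22, 2023.

[5] X. Ma, G. B. Giannakis, and S. Ohno, "Optimal training for block transmissions over doubly selective wireless fading channels," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[6] A. P. Kannu and P. Schniter, "Design and analysis of MMSE pilot-aided cyclic-prefixed block transmissions for doubly selective channels," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[7] A. P. Kannu and P. Schniter, "On the spectral efficiency of noncoherent doubly selective block-fading channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] P. Raviteja, K. T. Phan, and Y. Hong, "Embedded pilot-aided channel estimation for OTFS in delay–Doppler channels," *IEEE Trans. Veh. Technol.*, vol. 68, 2019.

[9] G. Romano, F. A. N. Palmieri, S. Buzzi, G. Di Gennaro, and A. Buonanno, "Exact payload-decoupling conditions for pilot-only BEM channel estimation with application to OTFS," arXiv:2609.00937, 2026.

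[10] I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert, "Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[11] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768, 2015.

[12] I. N. Bernstein, "The analytic continuation of generalized functions with respect to a parameter," *Funct. Anal. Appl.*, vol. 6, 1972.

[13] O. Gabber, "The integrability of the characteristic variety," *Amer. J. Math.*, vol. 103, 1981.

[14] X.-D. Hou, K. H. Leung, and Q. Xiang, "A generalization of an addition theorem of Kneser," *J. Number Theory*, vol. 97, 2002.

[15] M. Zworski, *Semiclassical Analysis*. American Mathematical Society, 2012.
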